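# A KIRSZBRAUN THEOREM FOR NONEXPANSIVE ACTIONS OF RIGHT CANCELLATIVE MONOIDS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the right cancellative monoids $S$ for which every nonexpansive action on a subset of a Hilbert space extends to a nonexpansive action on a whole, possibly larger, Hilbert space. This happens exactly when any two right divisors of an element of $S$ are comparable. No continuity, commutativity or amenability is assumed. The space need not be enlarged if it is finite-dimensional or if the subset is relatively compact. We also decide when a strongly continuous one-parameter nonexpansive semigroup on a closed convex set has an extension of the same kind to the whole space.

AMS Mathematics Subject Classification: 47H20, 47H09, 54C20.

Key words and phrases: Nonexpansive semigroups, Kirszbraun's theorem, common fixed points, monotone mappings.

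## 1. Introduction

Let $H$ be a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $\overline{\rm co}\,E$ for the closed convex hull of a set $E$. Let $S$ be a monoid, that is, a semigroup with an identity $e$. A *nonexpansive action* of $S$ on a nonempty set $E\subset H$ is a family of mappings $T(s):E\to E$ such that

$$T(e)=I,\qquad T(ts)=T(t)T(s),\qquad \|T(s)x-T(s)y\|\le\|x-y\|.$$

An action of $[0,\infty)^d$ is called a $d$-parameter nonexpansive semigroup. It is *strongly continuous* if $T(s)x\to x$ as $s\to0$ for every $x\in E$.

To approximate a common fixed point of a one-parameter semigroup on a closed convex set $C$, He and Chen [9] and Saejung [14] studied the hybrid method

$$\begin{aligned}
y_k&=\alpha_kx_k+(1-\alpha_k)T(s_k)x_k,\\
C_k&=\{z\in C:\|y_k-z\|\le\|x_k-z\|\},\\
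Q_k&=\{z\in C:\langle x_k-z,x_0-x_k\rangle\ge0\},\\
x_{k+1}&=P_{C_k\cap Q_k}(x_0).
\end{aligned}\tag{1.1}$$

Buong [4] pointed out that the last step is explicit when $C_k$ and $Q_k$ are halfspaces, and gave a method with this property for every $C$. When the variational inequality in his problem is absent, his method is (1.1) on all of $H$, applied to

$$\widetilde T(s)=T(s)P_C,\qquad s>0.\tag{1.2}$$

So it rests on an extension of the semigroup to the whole space. Formula (1.2) needs a convex domain, and it destroys continuity at $s=0$ unless $C=H$.

For one mapping, convexity is unnecessary. Kirszbraun [10] and Valentine [16] proved that a nonexpansive mapping on any subset of $H$ has a nonexpansive extension to $H$. This is the case $S=\mathbb N=\{0,1,2,\dots\}$. Later, Kōmura [11] showed that a strongly continuous one-parameter semigroup on any subset extends to such a semigroup on a closed convex set. More recently, Cavagnari, Savaré and Sodini [5] extended a nonexpansive mapping while preserving its invariance under a group of isometries. On the other hand, commutativity of two mappings can be lost in extension. We believe that this observation goes back to DeMarr [7], and we claim no novelty for it.

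These results lead to the question: for which $S$ does Kirszbraun's theorem hold? We answer it for all *right cancellative* monoids, those in which $as=bs$ implies $a=b$. They include all submonoids of groups. Write $s\preceq r$ if $r\in Ss$, and consider the condition

$$b\preceq r\ \text{ and }\ d\preceq r\quad\Longrightarrow\quad b\preceq d\ \text{ or }\ d\preceq b.\tag{L}$$

For such monoids this is the divisibility condition of Levi [12]. We prove that every nonexpansive action of $S$ on a subset $E$ of a Hilbert space $H$ extends to a Hilbert space containing $H$ if and only if (L) holds.

No enlargement of $H$ is needed when $\overline{\rm co}\,E$ is *boundedly compact*, that is, when its bounded closed subsets are compact. The earlier theorems keep the space $H$ in their special cases. We do not decide whether this is always possible under (L).

One cannot simply extend generators, since $S$ may have no irreducible elements and many relations. Our proof gives weights to finitely many of the required inequalities, satisfies their weighted sum by averaging along a random walk, and then chooses the weights by solving a variational inequality. The use of reversible walks in extension problems is due to Ball [1]. Our systems of bands resemble those of Rips's theory [8], and the choice of weights follows the market equilibrium argument [6]. A linear relative of the result is Mlak's dilation theorem for ordered groups [13].

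The extension theorem is proved in Section 2. Section 3 contains applications and treats continuity at $s=0$.

## 2. Main results

We begin with the notation and lemmas used in the proof. Throughout, $S$ is a right cancellative monoid and $U$ is its group of invertible elements. We write $s\sim r$ if $s\preceq r\preceq s$, and $s\prec r$ if $s\preceq r$ but not $s\sim r$. Intervals refer to this preorder; for instance, $(a,b]=\{s:a\prec s\preceq b\}$. Condition (L) says that each $[e,r]$ is totally preordered.

Let $T$ be a nonexpansive action of $S$ on $E\subset H$. Put $C=\overline{\rm co}\,E$ and fix $y_0\in E$.

**Lemma 2.1.** *(i) We have $s\sim r$ if and only if $r\in Us$. A product lies in $U$ only if both factors do.*

*(ii) The map $w\mapsto wp$ is an isomorphism of preordered sets from $S$ onto $Sp$. It maps $[e,t]$ onto $[p,tp]$.*

*(iii) The mappings $T(u)$, $u\in U$, extend to an action $\widehat T$ of $U$ by affine isometries of $H$ which preserve $C$. If $E=C$, then $T$ extends to a nonexpansive action on $H$.*

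*Proof.* If $r=as$ and $s=br$, cancellation gives $ab=ba=e$. If $ab\in U$, then $e\preceq b\preceq ab\sim e$, so $b$ and then $a$ lie in $U$. This gives (i). Statement (ii) follows directly from cancellation.

Each $T(u)$ is an isometry of $E$ onto itself. It therefore extends uniquely to an affine isometry of the closed affine hull of $E$. Letting it act identically in the orthogonal directions gives $\widehat T(u)$, which preserves $C$ and hence commutes with $P_C$. If $E=C$, use $\widehat T(s)$ for $s\in U$ and $T(s)P_C$ for $s\notin U$. By (i), this is an action. $\square$

**Definition 2.2.** Let $S$ act on a set $X\supset E$, with $sy=T(s)y$ for $y\in E$. A map $\xi$ from a $U$-invariant subset of $X$ containing $E$ into $C$ is *admissible* if it is the identity on $E$ and $\xi(uz)=\widehat T(u)\xi(z)$ for $u\in U$. A *band* is a triple $j=(t,p,q)$ with $t\in S\setminus U$, $p\in X\setminus E$ and $q\in X$. Its *defect* is

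$$f_j(\xi)=\|\xi(tp)-\xi(tq)\|^2-\|\xi(p)-\xi(q)\|^2.$$

We assume (L) until the end of Lemma 2.5.

Let $X$ be the disjoint union of $E$ and $S\times\{1,\dots,N\}$, with $t(s,i)=(ts,i)$. Each copy of $S$ carries its own preorder. Given $\tau_1,\dots,\tau_N\in S\setminus U$, put

$$\Omega^-=\bigcup_i\,(e,\tau_i]\times\{i\},\qquad \Omega^+=\bigcup_i\,[e,\tau_i)\times\{i\},\qquad \Omega=\Omega^-\cup\Omega^+.$$

Consider a finite family of bands in $X$ with weights $\lambda_j>0$. A band $(t,p,q)$ with $q\in E$ has one *side* $k=(t,p,q)$, called an *exit*. A band with $q\notin E$ has two sides, $k=(t,p,q)$ and $\bar k=(t,q,p)$, each the reverse of the other. A side carries the weight of its band. For a side $k=(t_k,p_k,q_k)$, define

$$I_k^-=(p_k,t_kp_k],\qquad I_k^+=[p_k,t_kp_k),\qquad \gamma_k(wp_k)=wq_k\quad(w\in S).$$

The map $\gamma_k$ is well defined by cancellation, and it commutes with the action. We make two assumptions, for both signs:

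(a) $\sum_k\lambda_k1_{I_k^\pm}=c\,1_{\Omega^\pm}$, where $c>0$ is constant on each copy of $S$ and does not depend on the sign;

(b) every point of $\Omega^\pm$ lies in $I_k^\pm$ for some exit $k$.

For each sign, define a random walk as follows. At $z\in\Omega^\pm$, choose a side $k$ with $z\in I_k^\pm$ with probability $\lambda_k/c(z)$, and move to $\gamma_kz$. Stop on reaching $E$, and call the final point $Y$. By (b), at each step the walk continues with probability at most some fixed $\kappa\in(0,1)$.

Put $o(s,i)=T(s)y_0$, put $o(y)=y$ on $E$, and let $R=\max_k\|o(p_k)-o(q_k)\|$. Nonexpansiveness gives $\|o(\gamma_kz)-o(z)\|\le R$. Hence

$$\|Y-o(z)\|\le nR\quad\text{if the walk from $z$ stops after $n$ steps.}\tag{2.1}$$

We may therefore define, on $\Omega^\pm$,

$$\xi^\pm(z)=\mathbb E_z^\pm Y\in C,\qquad v^\pm(z)=\mathbb E_z^\pm\|Y-\xi^\pm(z)\|^2.$$

Outside $\Omega^\pm$, put $\xi^\pm=o$ and $v^\pm=0$. The functions $\xi^\pm-o$ and $v^\pm$ are bounded. The walks commute with $U$, so $\xi^\pm$ are admissible and $v^\pm$ are $U$-invariant.

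**Lemma 2.3.** *Under (a) and (b), every admissible map $\xi$ on $\Omega\cup E$ which equals $\xi^-$ on $\Omega^-$ satisfies*

$$\sum_j\lambda_jf_j(\xi)\le0.$$

*Proof.* All scalar functions summed below are $U$-invariant. The symbol $\sum^*$ denotes a sum over $\Omega$ in which each $U$-orbit is counted once.

First, we describe the trajectories of the walks. A *word* $\pi=(k_1,\dots,k_n)$ is a sequence of sides in which the last, and only the last, is an exit. Put

$$|\pi|=n,\qquad {\rm pr}(\pi)=\prod_{l=1}^n\frac{\lambda_{k_l}}{c(p_{k_l})},\qquad Y_\pi=\gamma_{k_n}\circ\dots\circ\gamma_{k_1}.$$

Let $I_\pi^\pm$ be the set of points from which the corresponding walk can follow $\pi$. We claim that either both sets are empty, or

$$I_\pi^-=(\alpha_\pi,\beta_\pi],\qquad I_\pi^+=[\alpha_\pi,\beta_\pi)\quad\text{with }\alpha_\pi\prec\beta_\pi.\tag{2.2}$$

This is clear for $n=1$. For $\pi=(k,\pi')$ we have

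$$I_\pi^\pm=\gamma_{\bar k}\big(I_{\bar k}^\pm\cap I_{\pi'}^\pm\big).$$

By (L), two intervals in one copy $[e,\tau_i]\times\{i\}$ are intersected by taking the larger left end and the smaller right end. The claim follows by induction and Lemma 2.1(ii). From now on we discard the words for which both sets are empty.

The same induction shows that, when $\pi$ is followed from $\beta_\pi$, some step $l$ starts at a point equivalent to $t_{k_l}p_{k_l}$. Consequently the minus walk from $t_{k_l}p_{k_l}$ can follow both

$$(k_l,\dots,k_n)\qquad\text{and}\qquad(\bar k_{l-1},\dots,\bar k_1).$$

Since $c(p_{\bar k_h})=c(p_{k_{h+1}})$, the product of their probabilities is ${\rm pr}(\pi)\,c(p_{k_1})/c(p_{k_l})$. For fixed $n$, $l$ and $k_l$, the probabilities of the first sequences sum to at most $\kappa^{n-l}$, and those of the second to at most $\kappa^{l-1}$. So, if there are $n_0$ sides,

$$\sum_{|\pi|=n}{\rm pr}(\pi)\le n_0\,\frac{\max c}{\min c}\,n\kappa^{n-1}.$$

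In particular,

$$\sum_\pi|\pi|^2\,{\rm pr}(\pi)<\infty.\tag{2.3}$$

Next, we compare the two walks. For $z\in\Omega^\pm$ and a function $g$ of at most quadratic growth,

$$\mathbb E_z^\pm g(Y)=\sum_\pi{\rm pr}(\pi)\,1_{I_\pi^\pm}(z)\,g(Y_\pi(z)).\tag{2.4}$$

By (2.2), the function $1_{I_\pi^-}-1_{I_\pi^+}$ is supported on two orbits. Apply (2.4) to $Y-o(z)$ and to $\|Y-o(z)\|^2$, and recall that

$$v^\pm(z)=\mathbb E_z^\pm\|Y-o(z)\|^2-\|\xi^\pm(z)-o(z)\|^2.$$

From (2.1), (2.3) and the boundedness of $\xi^\pm-o$, we get

$$\sum\nolimits^*\|\xi^--\xi^+\|<\infty,\qquad \sum\nolimits^*|v^--v^+|<\infty.\tag{2.5}$$

For $z\in I_k^\pm$, put

$$a_k^\pm(z)=\xi^\pm(z)-\xi^\pm(\gamma_kz),\qquad b_k^\pm(z)=v^\pm(z)-v^\pm(\gamma_kz),$$

and let both functions vanish elsewhere. They are bounded. Conditioning the mean and the variance on the first step gives, at every point of $\Omega$,

$$\sum_k\lambda_ka_k^\pm=0,\qquad \sum_k\lambda_kb_k^\pm=\sum_k\lambda_k\|a_k^\pm\|^2.\tag{2.6}$$

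By (2.5), the sums

$$A_k=\sum\nolimits^*\big(\|a_k^-\|^2-\|a_k^+\|^2\big),\qquad B_k=\sum\nolimits^*\big(b_k^--b_k^+\big)$$

converge absolutely. Subtracting the two versions of the second identity in (2.6) and summing gives $\sum_k\lambda_kA_k=\sum_k\lambda_kB_k$. If $k$ is not an exit, then $A_{\bar k}=A_k$ and $B_{\bar k}=-B_k$. Identifying each band $j$ with its first side, we obtain

$$2\sum_j\lambda_jA_j=\sum_{k\ {\rm exit}}\lambda_k(A_k+B_k).\tag{2.7}$$

Let $k$ be an exit. On $I_k^\pm$ we have

$$\|a_k^\pm(z)\|^2+b_k^\pm(z)=\mathbb E_z^\pm\|Y-\gamma_kz\|^2.$$

Expand this by (2.4). The order of summation may be changed because of (2.1) and (2.3). For a given $\pi$, the two sets $I_k^\pm\cap I_\pi^\pm$ are either both empty or of the form $(\alpha,w\alpha]$ and $[\alpha,w\alpha)$. In the latter case, $\pi$ contributes to $A_k+B_k$ the amount

$${\rm pr}(\pi)\Big(\|T(w)Y_\pi(\alpha)-T(w)\gamma_k\alpha\|^2-\|Y_\pi(\alpha)-\gamma_k\alpha\|^2\Big)\le0.$$

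Thus (2.7) gives

$$\sum_j\lambda_jA_j\le0.\tag{2.8}$$

Finally, put $a_j(z)=\xi(z)-\xi(\gamma_jz)$ on $[p_j,t_jp_j]$, and put $\eta=\xi-\xi^+$. Then $\eta=0$ on $E$. Also $\sum^*\|\eta\|<\infty$, because $\xi$ differs from $\xi^-$ on at most $N$ orbits. Since $a_j=a_j^-$ on $I_j^-$,

$$\begin{aligned}
A_j&=f_j(\xi)+\sum\nolimits^*_{z\in I_j^+}\big(\|a_j(z)\|^2-\|a_j^+(z)\|^2\big)\\
&\ge f_j(\xi)+2\sum\nolimits^*_{z\in I_j^+}\big\langle a_j^+(z),\eta(z)-\eta(\gamma_jz)\big\rangle.
\end{aligned}$$

Multiply by $\lambda_j$ and add. The scalar products combine into

$$2\sum\nolimits^*_z\Big\langle\sum_k\lambda_ka_k^+(z),\,\eta(z)\Big\rangle,$$

which vanishes by (2.6). The assertion now follows from (2.8). $\square$

From now on, $X_0$ is the disjoint union of $E$ and $S$, where $S$ acts on itself by left multiplication. This copy of $S$ will index the orbit of a new point.

**Lemma 2.4.** *Let $x\in C$ and $\varepsilon>0$, and let $J$ be a finite nonempty set of bands in $X_0$. There is an admissible $\xi:X_0\to C$ such that $\xi(e)=x$, $f_j(\xi)\le\varepsilon$ for $j\in J$, and*

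$$\|\xi(s)-T(s)y_0\|^2\le\|x-y_0\|^2+\varepsilon\qquad(s\in S).\tag{2.9}$$

*Proof.* Consider $e$ and those of the points $p,tp,q,tq$, with $(t,p,q)\in J$, which lie in $S$. Choose one representative of each of their equivalence classes, obtaining $M=\{e,m_1,\dots,m_N\}$. By (L), there is a greatest element $m_i'$ of $M$ with $m_i'\prec m_i$. Write $m_i=\tau_im_i'$, and add to $J$ the bands

$$(\tau_i,\ m_i',\ T(m_i')y_0),\qquad i=1,\dots,N.\tag{2.10}$$

Form $X$ and $\Omega$ with these $\tau_i$. Define $\iota:X\to X_0$ by $\iota(s,i)=sm_i'$ and by the identity on $E$. It commutes with the action.

We cut each band $(t,p,q)\in J$ into bands in $X$. The elements of $M$ in $[p,tp]$ form a chain from the class of $p$ to the class of $tp$, and consecutive elements have the form $m_i',m_i$. If $q\in S$, there is a similar chain for $q$. By (L) and Lemma 2.1(ii), we can choose

$$e=w_0\prec w_1\prec\dots\prec w_n=t$$

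representing all classes of $w\in[e,t]$ for which $wp$ or $wq$ belongs to $UM$. Write $w_l=t_lw_{l-1}$.

The interval $[w_{l-1}p,w_lp]$ lies in exactly one interval $[m_i',m_i]$ of the chain for $p$. Let $\tilde p_l$ be the point of the $i$-th copy of $S$ with $\iota\tilde p_l=w_{l-1}p$. Define $\tilde q_l$ in the same way if $q\in S$, and put $\tilde q_l=w_{l-1}q$ if $q\in E$. We call the bands $(t_l,\tilde p_l,\tilde q_l)$ the *pieces* of $(t,p,q)$.

Given positive weights $\lambda=(\lambda_j)_{j\in J}$, give each piece the weight of its band. For either sign, the half-open intervals starting at the points $\tilde p_l$ partition those copies in $\Omega^\pm$ which occur in the chain for $p$. The same holds for $q$ if $q\in S$. Together with the presence of the bands (2.10), this shows that the pieces satisfy (a) and (b).

Let $\xi_\lambda$ be the admissible map on $X_0$ determined by

$$\xi_\lambda(e)=x,\qquad \xi_\lambda(m_i)=\xi^-(\tau_i,i),\qquad \xi_\lambda(s)=T(s)y_0\quad(s\notin UM).$$

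It is well defined because $U$ acts freely on $S$. Its values depend continuously on $\lambda$. Indeed, in the series (2.4) for $\xi^-(z)-o(z)$, the finitely many words of length $n$ contribute at most $nR\kappa^{n-1}$ in norm, and $\kappa$ can be chosen locally independent of $\lambda$.

Define $\tilde\xi=\xi^-$ on $\Omega^-\cup E$, and $\tilde\xi(u,i)=\xi_\lambda(um_i')$ for $u\in U$. This map is admissible, and $\tilde\xi(z)=\xi_\lambda(\iota z)$ whenever $z\in\Omega$ and $\iota z\in UM$. The points $t_l\tilde p_l$ and $\tilde p_{l+1}$ either coincide or are sent by $\iota$ to the same point of $UM$. So $\tilde\xi$ takes the same value at both, and likewise for $q$. The defects of the pieces of $j$ therefore telescope to $f_j(\xi_\lambda)$. Lemma 2.3 gives

$$\sum_{j\in J}\lambda_jf_j(\xi_\lambda)\le0\quad\text{for all positive }\lambda.\tag{2.11}$$

Now we choose the weights. Let $\Sigma$ be the probability simplex in $\mathbb R^J$, and let $\delta>0$. For $\mu\in\Sigma$, put $F_j(\mu)=f_j(\xi_\lambda)$, where $\lambda=\mu+\delta(1,\dots,1)$. By Brouwer's theorem, some $\mu$ satisfies $\mu=P_\Sigma(\mu+F(\mu))$, that is,

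$$\langle F(\mu),\nu-\mu\rangle\le0\qquad\forall\nu\in\Sigma.$$

For this $\mu$, (2.11) yields

$$\theta:=\max_jF_j(\mu)=\langle F(\mu),\mu\rangle\le-\delta\sum_jF_j(\mu).$$

Put $\theta_+=\max\{\theta,0\}$. Adding the defects of the bands (2.10) along a chain starting at $e$, we get

$$\|\xi_\lambda(s)-T(s)y_0\|^2\le\|x-y_0\|^2+N\theta_+\qquad(s\in S).$$

It follows that

$$-F_j(\mu)\le\|\xi_\lambda(p_j)-\xi_\lambda(q_j)\|^2\le K(1+\theta_+),$$

with $K$ independent of $\delta$. Hence $\theta_+\le\delta K|J|(1+\theta_+)$. For small $\delta$ this gives $N\theta_+\le\varepsilon$, and $\xi_\lambda$ has the required properties. $\square$

**Lemma 2.5.** *For every $x\in C$, the action $T$ extends to a nonexpansive action on a set $E'\supset E\cup\{x\}$ in a Hilbert space containing $H$. If $C$ is boundedly compact, one can take $E'\subset C$.*

*Proof.* If $S=U$, use Lemma 2.1(iii). Otherwise, direct the pairs $(J,\varepsilon)$, $0<\varepsilon\le1$, by increasing $J$ and decreasing $\varepsilon$, and take an ultrafilter containing all tails. Let $\xi_{J,\varepsilon}$ be given by Lemma 2.4.

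By (2.9), for each $z\in X_0$ the family $\xi_{J,\varepsilon}(z)$ is bounded. It defines a point $\xi(z)$ of the ultrapower of $H$, which is a Hilbert space containing $H$. If $C$ is boundedly compact, take instead its norm limit in $C$ along the ultrafilter. In both cases $\xi(e)=x$, the map $\xi$ is the identity on $E$, and

$$\|\xi(tp)-\xi(tq)\|\le\|\xi(p)-\xi(q)\|\qquad(t\in S,\ p,q\in X_0).$$

For $t\in U$ this follows from admissibility, for $p,q\in E$ from the hypothesis on $T$, and in the remaining cases from Lemma 2.4. Thus $T(t)\xi(p)=\xi(tp)$ is a well-defined nonexpansive action on $E'=\xi(X_0)$. $\square$

**Theorem 2.6.** *For a right cancellative monoid $S$, the following statements are equivalent.*

*(i) $S$ satisfies (L).*

*(ii) Every nonexpansive action of $S$ on a subset $E$ of a Hilbert space $H$ extends to a nonexpansive action on a closed convex subset of a Hilbert space $\widetilde H\supset H$.*

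*(iii) Every such action extends to a nonexpansive action on a whole Hilbert space $\widetilde H\supset H$.*

*If (L) holds and $\overline{\rm co}\,E$ is boundedly compact, then the action extends to $\overline{\rm co}\,E$ and to $H$ itself. This applies when $\dim H<\infty$ and when $E$ is relatively compact.*

*Proof.* Assume (i). Well-order $C=\overline{\rm co}\,E$ and adjoin its points one at a time by Lemma 2.5. At limit ordinals, take the union of the sets and the completion of the union of the spaces. This gives an action on a set $E_1\supset C$. If $C$ is boundedly compact, all the sets stay between $E$ and $C$, so $E_1=C$.

In general, repeat the construction to obtain $E_{n+1}\supset\overline{\rm co}\,E_n$. The union of the $E_n$ is convex. The action extends by continuity to its closure in the completed union of the spaces. This proves (ii). Lemma 2.1(iii) shows that (ii) implies (iii), and completes the proof of the last assertion.

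Now suppose that (L) fails. Then there are incomparable $b,d$ and an element $r=ab=a'd$. Put

$$\Delta=\{s:s\preceq b,\ s\preceq d\}.$$

We have $e\in\Delta$ and $b,d\notin\Delta$, and $s\notin\Delta$ implies $ts\notin\Delta$. In a Hilbert space $H_0$, choose points $h,h'$ and $h_s$ $(s\in\Delta)$ at mutual distance $1$. Put $g_s=g_s'=h_s$ for $s\in\Delta$, and $g_s=h$, $g_s'=h'$ otherwise.

On $\ell^2(S)$, define $(V_tf)(s)=f(st)$. By cancellation each $V_t$ is a linear contraction, and $V_tV_s=V_{ts}$. If $\delta_b$ is the unit vector at $b$, then $\|V_s\delta_b\|$ equals $1$ for $s\preceq b$ and $0$ otherwise. Let $E\subset H_0\oplus\ell^2(S)\oplus\ell^2(S)$ consist of the points

$$y_s^\pm=(g_s,\pm V_s\delta_b,0),\qquad z_s^\pm=(g_s',0,\pm V_s\delta_d),\qquad s\in S.$$

We claim that multiplying both subscripts on the left by $t$ does not increase the distance between two of these points. For two $y$-points, this holds because $V_t$ is a contraction, $\|g_s-g_{s'}\|\in\{0,1\}$, and $g_s=g_{s'}$ implies $g_{ts}=g_{ts'}$. Two $z$-points are treated in the same way. For a mixed pair, with any signs, the squared distance is

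$$\|g_s-g_{s'}'\|^2+1_{\{s\preceq b\}}+1_{\{s'\preceq d\}}.$$

The last two terms cannot increase. The first increases only if $s=s'\in\Delta$ and $ts\notin\Delta$. It then increases by $1$, while at least one of the others decreases by $1$. This proves the claim. Hence

$$T(t)y_s^\pm=y_{ts}^\pm,\qquad T(t)z_s^\pm=z_{ts}^\pm$$

is a well-defined nonexpansive action. Since $b$ and $d$ are incomparable, neither $r\preceq b$ nor $r\preceq d$ holds. So $(h,0,0)=y_r^+$ and $(h',0,0)=z_r^+$ belong to $E$ and are fixed by every $T(t)$.

Let $\widetilde T$ be a nonexpansive extension of this action to a Hilbert space. The point $x=(h_e,0,0)$ is the midpoint of $y_e^+,y_e^-$, and also of $z_e^+,z_e^-$. Since

$$\|y_b^+-y_b^-\|=2=\|y_e^+-y_e^-\|,$$

the point $\widetilde T(b)x$ is the midpoint $(h,0,0)$ of $y_b^+,y_b^-$. Similarly, $\widetilde T(d)x=(h',0,0)$. Therefore

$$(h,0,0)=\widetilde T(ab)x=\widetilde T(a'd)x=(h',0,0),$$

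a contradiction. Thus (iii) implies (i). $\square$

## 3. Applications

If $S$ is a submonoid of a group $G$ and $G=S\cup S^{-1}$, then any two elements of $S$ are comparable. So Theorem 2.6 applies to the positive cone of every totally ordered group, amenable or not. In the commutative case we obtain a complete description.

**Theorem 3.1.** *A submonoid $S$ of an abelian group has the extension property (iii) of Theorem 2.6 if and only if $S\cup(-S)$ is a subgroup.*

*Proof.* Any $b,d\in S$ have the upper bound $b+d$. Hence (L) says that $S-S=S\cup(-S)$. $\square$

In particular, the property holds for the nonnegative rationals and for $[0,\infty)$, without any continuity or measurability of the action. It fails for $\mathbb N^d$ with $d\ge2$, for $\{0,2,3,4,\dots\}$, and for the monoid generated by the times $1$ and $\sqrt2$.

Taking $S=G\times[0,\infty)$, we obtain an equivariant form of Kōmura's theorem. A second time parameter cannot be added.

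**Theorem 3.2.** *(i) Let a strongly continuous one-parameter nonexpansive semigroup on $E\subset H$ commute with an isometric action of a group $G$ on $E$. Then both extend, with the same properties, to a closed convex subset of a Hilbert space containing $H$. If $\overline{\rm co}\,E$ is boundedly compact, they extend to $\overline{\rm co}\,E$.*

*(ii) There is a strongly continuous two-parameter nonexpansive semigroup on a subset of a Hilbert space which does not extend to a nonexpansive semigroup on any convex set, even in a larger Hilbert space.*

*Proof.* (i) The monoid $G\times[0,\infty)$ is cancellative and satisfies (L). Extend the action to a closed convex set by Theorem 2.6, and keep the notation $T(s)$ for the time maps. The set $C_0$ of points with $T(s)x\to x$ as $s\to0$ is closed, is invariant under the whole action, and contains $E$. If $m$ is the midpoint of $x,y\in C_0$, the parallelogram law gives

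$$\Big\|T(s)m-\frac{T(s)x+T(s)y}{2}\Big\|^2\le\frac{\|x-y\|^2-\|T(s)x-T(s)y\|^2}{4}\to0.$$

So $C_0$ is convex, and we restrict the action to it.

(ii) Let $T$ be the action of $\mathbb N^2$ constructed in the proof of Theorem 2.6 for $b=(1,0)$ and $d=(0,1)$. Its domain $E\subset H$ is finite. Let $\mathcal E\subset L^2([0,1)^2;H)$ be the set of $E$-valued functions. Continue $f\in\mathcal E$ to $[0,\infty)^2$ by

$$f(\omega+n)=T(n)f(\omega),\qquad n\in\mathbb N^2,$$

and put $(\mathcal T(s)f)(\omega)=f(\omega+s)$. This is a semigroup. It is nonexpansive because translation modulo $\mathbb Z^2$ preserves measure, and strongly continuous because translation is continuous in $L^2_{\rm loc}$. On constant functions, $\mathcal T(n)$ agrees with $T(n)$. The midpoint argument in Theorem 2.6 therefore excludes an extension to a convex set. $\square$

Following Takahashi and Takeuchi [15], call $z\in H$ an *attractive point* of $T$ if $\|T(s)y-z\|\le\|y-z\|$ for all $y\in E$ and $s\in S$. Such points replace fixed points when the domain is not convex. Under (L), they are the fixed points of an extension.

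**Theorem 3.3.** *Let $S$ be a right cancellative monoid satisfying (L), and let $T$ be a nonexpansive action on $E\subset H$. Then $T$ extends to a nonexpansive action on a Hilbert space $\widetilde H\supset H$ whose common fixed points in $H$ are exactly the attractive points of $T$. If $\dim H<\infty$, one can take $\widetilde H=H$.*

*Proof.* An attractive point lying in $E$ is already fixed. Adjoin all attractive points as fixed points. The action remains nonexpansive, so Theorem 2.6 applies. Conversely, a common fixed point in $H$ of a nonexpansive extension is attractive. $\square$

It remains to consider the continuity lost in (1.2). We use the following facts [3, Chapters III and IV]. Strongly continuous one-parameter nonexpansive semigroups on a closed convex set $C$ correspond to maximal monotone mappings $B$ with $\overline{D(B)}=C$. The domain $D(B)$ consists of the points where

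$$B^0y=\lim_{s\downarrow0}\frac{y-T(s)y}{s}$$

exists, and $B^0y$ is the element of least norm in $By$. An orbit starting in $D(B)$ is the unique Lipschitz solution of $y'\in-By$, and it satisfies $y'=-B^0y$ almost everywhere. Put

$$\varphi(x,u)=\sup_{y\in D(B)}\big(\langle B^0y,x-y\rangle+\langle u,y\rangle\big),\qquad D^*=\{x:\varphi(x,u)<\infty\text{ for some }u\}.$$

**Theorem 3.4.** *Let $C$ be a nonempty closed convex subset of $H$.*

*(i) A strongly continuous one-parameter nonexpansive semigroup on $C$ extends to such a semigroup on $H$ if and only if $D^*$ is dense in $H$.*

*(ii) All such semigroups on $C$ extend in this way if and only if $C$ is an affine subspace.*

*Proof.* (i) If an extension exists, its maximal monotone mapping $\widetilde B$ has dense domain and contains $B^0$. For $u\in\widetilde Bx$, monotonicity gives $\varphi(x,u)\le\langle u,x\rangle$. Hence $D^*$ is dense.

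For the converse, let $\psi(x,u)=\varphi^*(u,x)$, where $\varphi^*$ is the Fenchel conjugate. On $H\times H$, define

$$\Phi(z)=\inf_{z_1+z_2=2z}\Big(\tfrac12\varphi(z_1)+\tfrac12\psi(z_2)+\tfrac18\|z_1-z_2\|^2\Big).$$

By the theorem of Bauschke and Wang [2], $\Phi$ is convex, $\Phi(x,u)\ge\langle x,u\rangle$, and the set where equality holds is the graph of a maximal monotone extension $\widetilde B$ of $B^0$.

Fix $y\in D(B)$. Since $\psi(y,B^0y)<\infty$, for each $x$ in the dense set $\frac12(D^*+y)$ there is $u$ with $\Phi(x,u)<\infty$. If $u'\in\widetilde Bx'$, convexity along the segment from $(x',u')$ to $(x,u)$ gives

$$\langle u',x-x'\rangle+\langle u,x'\rangle\le\Phi(x,u).$$

Take $x'=(I+\rho\widetilde B)^{-1}x$ and $u'=(x-x')/\rho$. Then

$$\|x-x'\|^2\le\rho\big(\Phi(x,u)-\langle u,x\rangle+\|u\|\,\|x-x'\|\big),$$

so $x'\to x$ as $\rho\downarrow0$. Thus $D(\widetilde B)$ is dense. By uniqueness of solutions, the semigroup of $\widetilde B$ agrees with $T$ on $D(B)$, and hence on $C$.

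(ii) If $C$ is affine, then $T(s)P_C+I-P_C$ is an extension.

Otherwise, choose $z\notin C$ in the closed affine hull of $C$. Put

$$y_*=P_Cz,\qquad n=\frac{z-y_*}{\|z-y_*\|},\qquad h(y)=\langle y_*-y,n\rangle.$$

Then $h\ge0$ on $C$. Since $h(z)\ne0$, there is $y_1\in C$ with $h(y_1)>0$. Let $B$ be the subdifferential of the convex function equal to $-\sqrt h$ on $C$ and to $+\infty$ elsewhere. Then $\overline{D(B)}=C$. For $y_\rho=y_*+\rho(y_1-y_*)$ with $0<\rho<1$, we have

$$B^0y_\rho=\frac{\nu_\rho}{2\sqrt{\rho h(y_1)}},$$

where $\nu_\rho$ is the element of least norm in $n+N_C(y_\rho)$, and $N_C$ is the normal cone. Minimality gives $\langle\nu_\rho,n\rangle=\|\nu_\rho\|^2$. The cone $N_C(y_\rho)$ is orthogonal to $y_1-y_*$, so

$$\|\nu_\rho\|\ge\delta:=\frac{h(y_1)}{\|y_1-y_*\|}>0.$$

If $\|x-y_*-n\|<\delta/4$, then for small $\rho$,

$$\langle\nu_\rho,x-y_\rho\rangle\ge\|\nu_\rho\|^2-\frac\delta2\|\nu_\rho\|\ge\frac{\delta^2}{2}.$$

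Letting $\rho\downarrow0$ gives $\varphi(x,u)=\infty$ for every $u$. Hence $D^*$ misses an open ball, and by (i) the semigroup of $B$ has no strongly continuous nonexpansive extension to $H$. $\square$
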